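\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{A short proof of synchronization in large\\
fully cooperative pulse-coupled networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Catsigeras' deterministic model of $m$ non-identical
integrate-and-fire cells, each with a single reset state, coupled all-to-all
by instantaneous additive pulses. Let $\theta$ be the largest threshold and
$\delta>0$ the smallest pulse. Her synchronization theorem says that if
$\sqrt m>\max\{\sqrt3,\,1+\theta/\delta\}$, then the network eventually
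synchronizes its spikes periodically, from every initial state and robustly.
First, we reduce the theorem to one line of inequalities, which shows that
when the last cell spikes for the first time, all the cells spike with it.
The proof needs only $m>2\theta/\delta$. Second, we read off the bounds for
the transitory time and the period. Finally, we show that the factor $2$ is
optimal, and we extend the synchronization to networks with non-negative
pulses and a large fully cooperative core.
\end{abstract}

{\noindent\footnotesize {\em MSC} 2020: Primary: 37N25, 92B20;
Secondary: 34D06, 92B25}

\section{Introduction}

In a pulse-coupled network each unit, or \emph{cell}, follows its own dynamics
until a certain variable reaches a threshold. The cell then \emph{spikes}: it
is reset, and it sends a pulse to the others. Such networks serve as models
of neurons, of cardiac pacemaker cells and of flashing fireflies
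\cite{MS,Bottani}. A basic question is whether positive pulses force all the
cells to spike together.

\subsection{The object and the method}

Our object is the main theorem of Catsigeras \cite[Theorem 3.5]{C13}. It
answers this question affirmatively for all-to-all networks with sufficiently
many cells, however different their individual dynamics may be.

We prove it by watching the cell whose first spike comes last. In a large
network no cell can receive $m/2$ pulses without spiking. So fewer than half
of the cells spike before the watched one. All the others spike together with
it, and their pulses make the whole network spike. This argument is
Inequality~\eqref{eq:main} below.

\subsection{The hypothesis}

We keep the model of \cite{C13}, recalled in Section~\ref{sec:def}. If the
thresholds are at most $\theta$ and the pulses at least $\delta>0$, we ask
that the number of cells satisfy $m>2\theta/\delta$. The hypothesis of
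\cite{C13} requires $m>(1+\theta/\delta)^2$, so it implies ours.

\subsection{The results to be proved}

\subsubsection{Results about synchronization}

Theorem~\ref{th:sync} gives robust periodic synchronization from any initial
state under this hypothesis, and Theorem~\ref{th:bounds} bounds the transitory
time and the period. They contain Theorems 3.5 and 3.6 of \cite{C13}. We do not
revisit the separate theorems of that paper on information, protection and
similar cells.

Mirollo and Strogatz \cite{MS} proved synchronization from almost every
initial state for identical oscillators with a concave charging curve. Bottani
\cite{Bottani} studied how the additivity of pulses produces synchronization
for other curves and for non-identical oscillators. Catsigeras and Guiraud
\cite[Theorem 4]{CG} obtained it from every initial state in large excitatory
networks of identical leaky neurons, and \cite{C13} carried their ideas over
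to general cells.

The proof in \cite{C13} is an induction on nested sets of cells, with two
cases at each step. The simplest earlier argument that we know is Catsigeras'
later version \cite[Section 3.1]{C14}. It fixes an integer $K$ just above
$\theta/\delta$ and proves three statements:
\begin{itemize}
\item every cell spikes during the first $K$ spiking instants;
\item if $K$ cells spike simultaneously, then all do;
\item since $m\ge K^2$, one of the first $K$ instants carries at least $K$
spikes, by the pigeonhole principle.
\end{itemize}
Guiraud and Tanr\'e \cite[Theorem 3.2]{GT} follow the same scheme for noisy
neurons, also under a quadratic condition.

We take from \cite{C13,C14,CG} the observation that a silent cell accumulates
the pulses it receives. We also obtain periodicity from the reset state, and
robustness from a strict inequality, as \cite{C13} does. Our contribution is
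to name the instant of synchronization in advance, and to count spikes instead
of spiking instants. One chain of inequalities then replaces the auxiliary
integer $K$ and the search for a crowded instant. That search was also the
source of the square in the hypothesis.

\subsubsection{Results about optimality and cooperative cores}

Proposition~\ref{prop:sharp} shows that the count loses nothing but a rounding:
the exact condition on $m,\theta,\delta$ that forces synchronization is
$\lceil m/2\rceil\delta\ge\theta$. The obstruction consists of two groups that
spike in turn. For equal groups of identical linear oscillators it is known
from \cite[Section 2.1]{Bottani}; see also \cite{OK}, and
\cite[Proposition 4.2]{CG} for non-synchronizing orbits of small leaky
networks. Corollary~\ref{cor:core} gives periodic synchronization when all
pulses are non-negative and a large enough set of cells acts positively on
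every other cell.

\medskip

Section~\ref{sec:def} describes the model and Section~\ref{sec:stat} contains
the statements. The whole proof of the synchronization theorem is in
Subsection~\ref{sub:sync}. Sections~\ref{sec:sharp} and~\ref{sec:core} prove
the two complements.

\section{Preliminary definitions and assumptions}\label{sec:def}

The network is $\N=\{1,\dots,m\}$, with $m\ge2$.

\begin{definition}[\textbf{Cells and free dynamics}]
The state $x_i$ of the cell $i$ lies in a compact manifold $X_i$, possibly with
boundary, and its \emph{free dynamics} is a continuous semiflow on $X_i$. The
cell has a \emph{threshold} $\theta_i>0$ and a \emph{satisfaction variable}
$S_i\colon X_i\to\mathbb R$, which vanishes at exactly one point $x_i^*$, the
\emph{reset state}. We write $S_i(t)$ for $S_i(x_i(t))$. Along the free
dynamics,
\[
\frac{dS_i}{dt}=g_i(x_i)\qquad\text{while } 0\le S_i\le\theta_i,
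\]
where $g_i$ is a strictly positive $C^1$ function on $X_i$. An \emph{initial
state} of the network is any $(x_1,\dots,x_m)$ with $0\le S_i(x_i)<\theta_i$
for all $i$. One of them is $\mathbf x^*=(x_1^*,\dots,x_m^*)$.
\end{definition}

\begin{definition}[\textbf{Spiking instants and clusters}]
For $j\ne i$, let $\Delta_{j,i}\ge0$ be the pulse that $j$ sends to $i$. Put
$t_0=0$. After $t_{n-1}$ the cells evolve freely until the first instant $t_n$
at which $S_i(t_n^-)=\theta_i$ for some $i$. These cells spike. So does, at the
same instant, every cell brought to its threshold or above by the pulses of
those already spiking. The resulting non-empty set $I_n$ is the $n$-th
\emph{cluster}. The state is then updated by
\begin{equation}\label{eq:rule}
\begin{aligned}
x_i(t_n)&=x_i^* &&\text{if } i\in I_n,\\
S_i(t_n)&=S_i(t_n^-)+\sum_{j\in I_n}\Delta_{j,i}<\theta_i
&&\text{if } i\notin I_n.
\end{aligned}
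\end{equation}
As in \cite{C13}, the system is deterministic and autonomous: the state after
a jump is a function of the state before it.
\end{definition}

Thus $0\le S_i(t)<\theta_i$ throughout. Since $0<\min g_i\le\max g_i<\infty$,
each $t_n$ is finite and larger than $t_{n-1}$.

\begin{definition}[\textbf{Fully cooperative networks}]
Let
\[
\theta=\max_i\theta_i,\qquad \delta=\min_{j\ne i}\Delta_{j,i}.
\]
The network is \emph{fully cooperative} if $\delta>0$.
\end{definition}

\begin{definition}[\textbf{Parameters and robustness}]
The distance between the parameters of two networks with $m$ cells is the
largest of the numbers $|\theta_i-\theta_i'|$, $\|g_i-g_i'\|_{C^1}$ and
$|\Delta_{j,i}-\Delta'_{j,i}|$. A property of $\N$ is \emph{robust} if it holds
on an open set of parameters containing those of $\N$.
\end{definition}

\section{Mathematical statements}\label{sec:stat}

\begin{definition}[\textbf{Periodic synchronization}]\label{def:sync}
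From a given initial state, the network \emph{eventually periodically
synchronizes spikes} if there are $n_0,p\ge1$ such that $I_{n_0}=\N$ and
\[
I_{n+p}=I_n,\qquad t_{n+p+1}-t_{n+p}=t_{n+1}-t_n\qquad\text{for all } n\ge n_0.
\]
In particular, all the cells spike at $t_{n_0+hp}$ for every $h\ge0$. With
$n_0$ and $p$ minimal, $T=t_{n_0}$ is the \emph{transitory time} and $p$ is the
\emph{natural spiking period}.
\end{definition}

\begin{definition}[\textbf{Large networks} \cite{C13}]
A fully cooperative network is \emph{large} if
$\sqrt m>\max\{\sqrt3,\ 1+\theta/\delta\}$.
\end{definition}

Since $(1+\theta/\delta)^2>2\theta/\delta$, every large network satisfies
\begin{equation}\label{eq:hyp}
m\delta>2\theta.
\end{equation}

\begin{theorem}[\textbf{Synchronization}]\label{th:sync}
Let $\N$ be a fully cooperative network that is large or, more generally,
satisfies \eqref{eq:hyp}. Then:

\smallskip\noindent
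{\bf (a)} Whatever the initial state, $\N$ eventually periodically
synchronizes spikes. The transitory time is the first instant by which every
cell has spiked, and the period $p$ does not depend on the initial state.

\smallskip\noindent
{\bf (b)} Property {\rm (a)} is robust.
\end{theorem}

The proof is in Subsection~\ref{sub:sync}.

\begin{theorem}[\textbf{Transitory time and spiking period}]\label{th:bounds}
For a network as in Theorem~\ref{th:sync} and any initial state,
\[
T\le\max_i\frac{\theta_i}{\min g_i},\qquad p<1+\frac{\theta}{\delta}.
\]
\end{theorem}

The proof is in Subsection~\ref{sub:bounds}.

\begin{proposition}[\textbf{Optimality}]\label{prop:sharp}
Fix $m\ge2$ and $\theta,\delta>0$. If $\lceil m/2\rceil\delta\ge\theta$, then
Part {\rm (a)} of Theorem~\ref{th:sync} holds for every network with these
values of $m,\theta,\delta$. Otherwise, some network with these values has an
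orbit along which the cells never spike all together.
\end{proposition}

The proof is in Section~\ref{sec:sharp}.

\begin{corollary}[\textbf{Networks with a cooperative core}]\label{cor:core}
Let all the pulses of $\N$ be non-negative. Assume that a non-empty set
$\C\subset\N$, the \emph{core}, satisfies
\[
|\C|\,\delta_\C>2\theta,\qquad\text{where }\
\delta_\C=\min\{\Delta_{j,i}\colon j\in\C,\ i\in\N,\ i\ne j\}.
\]
Then $\N$ eventually periodically synchronizes spikes from every initial
state, and $T\le\max_i(\theta_i/\min g_i)$.
\end{corollary}

The proof is in Section~\ref{sec:core}.

\section{The proof of synchronization}

\subsection{Proof of Theorem \ref{th:sync}}\label{sub:sync}

\noindent{\bf Part (a).}
The variable $S_i$ increases between spiking instants, so \eqref{eq:rule} gives
\begin{equation}\label{eq:gain}
S_i(t_k)\ge S_i(t_{k-1})+\delta\,|I_k|\qquad\text{if } i\notin I_k.
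\end{equation}
As $S_i$ is bounded, no cell stays silent forever. Let $i$ be a cell whose
first spike comes last, say at $t_n$. Then $I_1\cup\dots\cup I_n=\N$, and $i$
belongs to none of $I_1,\dots,I_{n-1}$. If some cell $j$ were missing from
$I_n$, then \eqref{eq:gain}, applied to $i$ and to $j$, would give
\begin{equation}\label{eq:main}
m\delta\ \le\ \delta\sum_{k=1}^{n-1}|I_k|+\delta\,|I_n|
\ \le\ S_i(t_{n-1})+S_j(t_n)\ <\ 2\theta,
\end{equation}
contrary to \eqref{eq:hyp}. Hence $I_n=\N$, and the state at $t_n$ is
$\mathbf x^*$.

This applies in particular to the orbit that starts at $\mathbf x^*$. That
orbit therefore first returns to $\mathbf x^*$ after some number $p\ge1$ of
spiking instants. By determinism, every orbit repeats this same cycle forever
once it has reached $\mathbf x^*$. So Definition~\ref{def:sync} holds with
this $p$ and with $n_0=n$.

\medskip\noindent{\bf Part (b).}
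The numbers $\theta$ and $\delta$ depend continuously on the parameters. Hence
\eqref{eq:hyp} defines an open set, on which $\delta>0$ and Part (a) applies.
\qed

\subsection{Proof of Theorem \ref{th:bounds}}\label{sub:bounds}

Keep $i$ and $n$ as above. On $[0,t_n)$ the variable $S_i$ stays in
$[0,\theta_i)$, grows with speed at least $\min g_i$, and jumps only upwards.
So $T=t_n\le\theta_i/\min g_i$. Also, $(n-1)\delta\le S_i(t_{n-1})<\theta$ by
\eqref{eq:gain}, and $n=p$ for the initial state $\mathbf x^*$. \qed

\section{The proof of optimality}\label{sec:sharp}

We prove Proposition~\ref{prop:sharp}. Assume first that
$\lceil m/2\rceil\delta\ge\theta$. In \eqref{eq:main}, one of the two integers
$\sum_{k<n}|I_k|$ and $|I_n|$ is at least $\lceil m/2\rceil$. So
$S_i(t_{n-1})\ge\theta$ or $S_j(t_n)\ge\theta$, which is again a contradiction.
The rest of the proof of Part (a) is unchanged.

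Assume now that $\lceil m/2\rceil\delta<\theta$. Take all the thresholds equal
to $\theta$ and all the pulses equal to $\delta$. Split the cells into a group
$A$ of size $a=\lceil m/2\rceil$ and a group $B$ of size
$b=\lfloor m/2\rfloor$, with the constant positive speeds
\[
g_i=\theta-b\delta\quad(i\in A),\qquad g_i=\theta-a\delta\quad(i\in B).
\]
To realize such a cell, take $X_i=[0,2\theta]$, $S_i(x)=x$, and a smooth vector
field that equals $g_i$ on $[0,\theta]$ and vanishes at $2\theta$.

Start $A$ at $0$ and $B$ at $(\theta+a\delta)/2<\theta$. At time $1/2$ the
group $B$ spikes, and $A$ jumps from $(\theta-b\delta)/2$ to
$(\theta+b\delta)/2<\theta$. At time $1$ the group $A$ spikes, and $B$ jumps
from $(\theta-a\delta)/2$ to $(\theta+a\delta)/2$. This is the initial state
again, so the clusters are $B,A,B,A,\dots$ \qed

\section{Proof of Corollary \ref{cor:core}}\label{sec:core}

Some pulses may now vanish, so we first check that $t_n\to\infty$. For each
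cell $i$, the sums $\sum_{j\ne i}k_j\Delta_{j,i}$ with integers $k_j\ge0$ take
finitely many values below $\theta_i$. Call the largest one
$\theta_i-\varepsilon_i$. Suppose that $S_i(t_n^-)=\theta_i$, and that $i$ has
a previous spike, the latest being at $s<t_n$. Then $\theta_i$ is the total of
the pulses received in $(s,t_n)$ plus the positive number
$\int_s^{t_n}g_i(x_i(t))\,dt$. This integral is therefore at least
$\varepsilon_i$, and $t_n-s\ge\varepsilon_i/\max g_i$. So each cell reaches its
threshold by its free dynamics only finitely often in a bounded time. Some
cell does so at every $t_n$, and hence $t_n\to\infty$.

As in Subsection~\ref{sub:bounds}, each cell $i$ now spikes no later than
$\theta_i/\min g_i$. Let $i$ be a cell of $\C$ whose first spike comes last
among those of $\C$, say at $t_n$. Inequality~\eqref{eq:gain} holds with
$\delta_\C|I_k\cap\C|$ in place of $\delta|I_k|$. So a cell
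$j\in\N\setminus I_n$ would give
\[
|\C|\,\delta_\C\le S_i(t_{n-1})+S_j(t_n)<2\theta.
\]
Hence $I_n=\N$, and periodicity follows as in Subsection~\ref{sub:sync}, with
$T=t_n$. \qed

\begin{remark}
In \cite[Corollary 3.24]{C13} the bound on $p$ is also asserted for networks
with a core. The argument of Subsection~\ref{sub:bounds} shows that a cycle has
fewer than $1+\theta/\delta_\C$ instants at which a cell \emph{of the core}
spikes. There is no such bound if all the spiking instants are counted: a very
fast cell outside the core, with zero outgoing pulses, makes $p$ arbitrarily
large.
\end{remark}

\end{document}
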